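# A Short Proof of Polynomial-Delay Vertex Enumeration for Base Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhan proved that the vertex set $V$ of the base polyhedron of a submodular function on $n$ elements can be enumerated in $O(n^3|V|)$ time and $O(n^2)$ space with polynomial delay, counting each function evaluation and arithmetic operation as one step. We give a short proof in the same model. It uses backtracking over greedy orderings, and rests on the fact that moving an element to the front of an ordering increases no other coordinate of the greedy vector. The delay obtained is $O(n^3)$.

## 1. Introduction

Let $N=\{1,2,\dots,n\}$ with $n\ge 1$. Let $f:2^N\to\mathbf R$ be a *submodular function* with the usual normalization $f(\emptyset)=0$, so that

$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\qquad (X,Y\subseteq N).\tag{1.1}$$

Writing $v(X)=\sum_{i\in X}v(i)$, we wish to list without repetition the vertex set $V$ of the *base polyhedron*

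$$\mathrm B(f)=\{v\in\mathbf R^N\mid v(X)\le f(X)\text{ for all }X\subseteq N,\ v(N)=f(N)\}.\tag{1.2}$$

We use the model of Zhan [16]. The function $f$ is given by an oracle. An oracle call, an arithmetic operation or a comparison takes unit time, and a number occupies unit space. Outputs are not counted in the space. The *delay* is the longest time spent before the first output, between consecutive outputs, or after the last output.

Zhan [16, Theorems 4.5 and 4.7] solved the problem in $O(n^3|V|)$ time and $O(n^2)$ space with polynomial delay. That proof applies the reverse search of Avis and Fukuda [1] to the graph of $\mathrm B(f)$. It needs the poset of a vertex and an algorithm constructing it [2], the characterization of adjacent vertices [15], and a case analysis of how the Hasse diagram changes along an edge. Matsui, Naitoh and Zhan [9] carried this approach over to bisubmodular polyhedra, with $O(n^4|V|)$ time and $O(n^6)$ delay. Simple algorithms are known for 0/1-polytopes [3] [10] [5]. They cover matroid bases and spanning trees, but a general base polyhedron is not a 0/1-polytope.

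In this paper we prove Zhan's bounds, with delay $O(n^3)$, by a different algorithm. Posets, adjacency and reverse search are not needed. The only result we quote is the classical greedy description of the vertices, which is also the starting point of [16]. No monotonicity, integrality or non-degeneracy is assumed.

The algorithm builds orderings of $N$ from left to right under two rules.

(1) Once an element has been tried in some position, later branches at that position may use it only with a strictly smaller marginal value.

(2) Once a branch yields no vertex, all remaining branches at that position are abandoned.

The first rule prevents repetitions. The second bounds the wasted work, and submodularity ensures that it loses nothing.

These ingredients have precedents. Backtracking with pruning is a standard listing method [11]. Rule (1) is a numerical form of the *sleep sets* of Godefroid [7]. Rule (2) exploits the property characteristic of antimatroids [8], that an available element stays available until it is chosen. The effect on a greedy vector of moving one element is well known, and is used for instance in Schrijver's minimization algorithm [12]. Our contribution is to combine them into a proof of Zhan's theorem.

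## 2. Definitions and Preliminaries

We abbreviate $S\cup\{j\}$ to $S+j$. For $j\notin S$, the *marginal value* of $j$ at $S$ is $f(j\mid S)=f(S+j)-f(S)$. Inequality (1.1) for the sets $S+j$ and $T$ gives

$$f(j\mid T)\le f(j\mid S)\qquad(S\subseteq T\subseteq N,\ j\notin T).\tag{2.3}$$

Fix $S\subseteq N$. An ordering $(j_1,\dots,j_m)$ of $N\setminus S$ *generates* the vector $y\in\mathbf R^{N\setminus S}$ given by

$$y(j_t)=f(j_t\mid S+j_1+\dots+j_{t-1})\qquad(t=1,\dots,m).\tag{2.4}$$

Let $V_S$ be the set of vectors generated in this way. In particular, $V_N$ consists of the empty vector. By telescoping, every vector in $V_S$ has coordinate sum $f(N)-f(S)$.

**Theorem 2.1** (Edmonds [4], Shapley [14]; see also [6, Theorem 3.22], [13, Chapter 44]): *The vertices of* $\mathrm B(f)$ *are exactly the vectors generated by the orderings of $N$. That is, $V=V_\emptyset$.*

This theorem alone does not give an efficient enumeration, since as many as $n!$ orderings can generate one vertex.

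## 3. An Enumerating Algorithm

The recursive procedure below takes a set $S$ of elements already placed and an array $x\in(\mathbf R\cup\{+\infty\})^N$. For $i\in S$, the entry $x(i)$ is the value fixed for coordinate $i$. For $i\notin S$, it is a *strict upper bound* on that coordinate.

Each call works on its own copy of $S$ and $x$. The outputs of a call include those of its recursive calls, and it returns one bit telling whether there were any.

**Algorithm:** Run $\mathrm{Search}(\emptyset,(+\infty,\dots,+\infty))$.

> **Procedure** $\mathrm{Search}(S,x)$
>
> **Step 0:** If $S=N$, output $x$ and return.
>
> **Step 1:** For each $j\in N\setminus S$ in increasing order, if $f(j\mid S)<x(j)$, do the following.
>
> - **1-1:** Set $x(j):=f(j\mid S)$.
> - **1-2:** Call $\mathrm{Search}(S+j,x)$.
> - **1-3:** If that call output nothing, return.
>
> **Step 2:** Return.

The assignment in 1-1 serves twice. It fixes coordinate $j$ for the call in 1-2, and it stays in force as a strict bound for the later branches.

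As an example, let $n=3$ and $f(X)=|X\cap\{1\}|+\min\{1,|X\cap\{2,3\}|\}$. Table 3.1 lists all the calls. Call 8 outputs nothing, so calls 7 and 1 return in 1-3, and no ordering beginning with 3 is tried.

Table 3.1. The calls made in the example

| call | elements of $S$, as placed | $x$ on entry | remark |
|---|---|---|---|
| 1 | none | $(\infty,\infty,\infty)$ | |
| 2 | 1 | $(1,\infty,\infty)$ | |
| 3 | 1, 2 | $(1,1,\infty)$ | |
| 4 | 1, 2, 3 | $(1,1,0)$ | output |
| 5 | 1, 3 | $(1,1,1)$ | 2 is allowed, as $f(2\mid S)=0$ |
| 6 | 1, 3, 2 | $(1,0,1)$ | output |
| 7 | 2 | $(1,1,\infty)$ | 1 is skipped |
| 8 | 2, 3 | $(1,1,0)$ | 1 is skipped |

Step 1-3 is essential. Without it, a modular function would cause $2^n$ calls for its single vertex.

## 4. The Validity of the Algorithm

For $j\notin S$, let $V_S^{\,j}$ be the set of vectors in $V_S$ generated by some ordering that begins with $j$. By (2.4), writing coordinate $j$ first,

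$$V_S^{\,j}=\{(f(j\mid S),z)\mid z\in V_{S+j}\}.\tag{4.5}$$

**Lemma 4.1:** *Let $y\in V_S$ and $j\in N\setminus S$.*

(a) *There is $y'\in V_S^{\,j}$ with $y'(i)\le y(i)$ for all $i\in N\setminus(S+j)$.*

(b) *We have $y(j)\le f(j\mid S)$, with equality if and only if $y\in V_S^{\,j}$.*

**Proof.** Take an ordering that generates $y$, move $j$ to the front, and let $y'$ be the vector generated by the new ordering. Every other element keeps all its predecessors, so (2.3) gives (a). Since $y$ and $y'$ have the same coordinate sum, it follows that $y(j)\le y'(j)=f(j\mid S)$, and that equality forces $y=y'\in V_S^{\,j}$. Conversely, equality holds for every $y\in V_S^{\,j}$ by (4.5). □

**Lemma 4.2:** *The call* $\mathrm{Search}(S,x)$ *outputs exactly the vectors $(x|_S,y)$ with $y$ in*

$$R=\{y\in V_S\mid y(i)<x(i)\text{ for all }i\in N\setminus S\},\tag{4.6}$$

*and it outputs each of them once.*

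**Proof.** We use induction on $|N\setminus S|$. The case $S=N$ is Step 0, so let $S\ne N$. As $x|_S$ never changes, we identify $y$ with $(x|_S,y)$. Let $R$ always be defined by the current array $x$ of this call, so that $R$ shrinks as entries of $x$ are lowered. It suffices to prove two statements.

*(i) Each pass through 1-1 and 1-2 outputs, once each, exactly the vectors that leave $R$.*

Consider the pass for $j$, with $x$ and $R$ as they are just before it. Step 1-1 removes from $R$ the vectors with $y(j)\ge f(j\mid S)$. By Lemma 4.1(b) these form the set $R\cap V_S^{\,j}$. Since $f(j\mid S)<x(j)$, equation (4.5) gives

$$R\cap V_S^{\,j}=\{(f(j\mid S),z)\mid z\in V_{S+j},\ z(i)<x(i)\text{ for all }i\in N\setminus(S+j)\}.$$

By induction, the call in 1-2 outputs exactly these vectors, once each.

*(ii) The set $R$ is empty when the call returns.*

Suppose it returns in 1-3 during the pass for $j$, and again take $x$ and $R$ just before that pass. By the proof of (i), $R\cap V_S^{\,j}=\emptyset$. If $R$ contained a vector $y$, the vector $y'$ of Lemma 4.1(a) would satisfy

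$$y'(j)=f(j\mid S)<x(j),\qquad y'(i)\le y(i)<x(i)\quad(i\in N\setminus(S+j)).$$

It would then lie in $R\cap V_S^{\,j}$. Hence $R=\emptyset$.

Suppose instead that it returns in Step 2. Then $x(j)\le f(j\mid S)$ for every $j\notin S$. Any $y\in V_S$ has $y(j)=f(j\mid S)$ for the first element $j$ of an ordering generating it, so $y\notin R$. □

**Theorem 4.3:** *Let $f:2^N\to\mathbf R$ be submodular with $f(\emptyset)=0$. In the oracle model of Section 1, the algorithm outputs every vertex of* $\mathrm B(f)$ *exactly once, and nothing else. It takes $O(n^3|V|)$ time and $O(n^2)$ space, and its delay is $O(n^3)$.*

**Proof.** The first assertion is Lemma 4.2 for the initial call, together with Theorem 2.1.

A call uses $O(n)$ time and space, apart from its recursive calls. At most $n+1$ calls are in progress at any moment, so the space is $O(n^2)$.

Say that a call *succeeds* if it outputs something, and *fails* otherwise. The initial call succeeds because $V\neq\emptyset$. By 1-3, every call has at most one failing child. All children of a failing call fail, so a failing call and its descendants form a single path of at most $n$ calls. Charge the work of each failing call to its nearest successful ancestor. Each successful call is then charged $O(n^2)$ time, including its own work, and all of this time is spent while it is in progress.

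Consider the period between two consecutive outputs. A successful call runs over a time interval that contains an output. If that interval meets our period, it must therefore contain one of the two outputs bounding the period. Exactly $n+1$ calls are in progress at each output. Thus all work in the period is charged to at most $2(n+1)$ calls, and amounts to $O(n^3)$. The same argument, with one bounding output, applies before the first output and after the last.

The delay is therefore $O(n^3)$, and summing over the $|V|+1$ periods gives the total time $O(n^3|V|)$. □

This completes the proof of Theorems 4.5 and 4.7 of [16], with backtracking in place of reverse search.

## 5. An Unbounded Base Polyhedron

Zhan [16, Section 5] also outlines an extension to functions defined on a distributive lattice. Our algorithm covers this case without modification.

Let $\mathcal D\subseteq 2^N$ be closed under union and intersection, with $\emptyset,N\in\mathcal D$. Let $f:\mathcal D\to\mathbf R$ be submodular with $f(\emptyset)=0$, and suppose that the oracle returns $+\infty$ outside $\mathcal D$. Assume that $\mathrm B(f)$ has a vertex. For $S\in\mathcal D$, define $V_S$ and $V_S^{\,j}$ using only those orderings for which every set $S+j_1+\dots+j_t$ lies in $\mathcal D$. The general form of the greedy theorem [6, Theorem 3.22] states that again $V=V_\emptyset$.

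The test $f(j\mid S)<x(j)$ can hold only if $S+j\in\mathcal D$. Hence every call has $S\in\mathcal D$, and Lemma 4.1 is needed only when $S+j\in\mathcal D$. In that case, moving $j$ to the front of a permitted ordering gives a permitted ordering, because each new set is the union of $S+j$ with an old one. Inequality (2.3) is then applied only to sets in $\mathcal D$. The proofs of Section 4 therefore remain valid, and the vertices are enumerated within the bounds of Theorem 4.3.
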